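\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\normtwo}[1]{\Vert#1\Vert_2}
\newcommand{\normF}[1]{\Vert#1\Vert_F}
\newcommand{\cnt}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A short error analysis of the symplectic $LL^T$ factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bujok, Rozlo\v{z}n\'{\i}k, Smoktunowicz and Smoktunowicz proved that Algorithm $W_2$ for the symplectic $LL^T$ factorization is backward stable for every symmetric positive definite $A\in\mathbb R^{2n\times 2n}$ on which it runs to completion. We give a short proof that uses only the standard model of floating-point arithmetic. Their componentwise and normwise bounds both follow, with the same constants, from one scalar identity. The normwise bound needs only $2(n+2)u\le 1$, where $u$ is the unit roundoff, in place of a restriction on $n^2u$. For the cheaper Algorithm $W_1$ we derive their bound on the factorization error from one perturbation lemma. Our form of that bound has no ${\cal O}(u^2)$ term, and holds when $n^2u\,\kappa_2(A_{11})$ is small enough, where $A_{11}$ is the leading $n\times n$ block of $A$.
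\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the rounding errors in Algorithms $W_1$ and $W_2$ of \cite{BSB}, which were analyzed in \cite{BRSS}. We begin with the factorization that they compute.

\begin{definition}
Let $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, with blocks of order $n$. A real matrix $A$ of order $2n$ is called symplectic when $A^TJA=J$.
\end{definition}

For a symmetric positive definite $A\in\mathbb R^{2n\times 2n}$ we write
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{12}^T&A_{22}\end{pmatrix},\qquad
L=\begin{pmatrix}L_{11}&0\\L_{21}&L_{22}\end{pmatrix},\qquad
S=A_{22}-A_{12}^TA_{11}^{-1}A_{12}.
\]
The aim is to find $L$ with $A=LL^T$, where $L_{11}$ is lower triangular and $L_{22}$ is upper triangular.

\medskip
\noindent{\bf Algorithm $W_1$}
\begin{enumerate}
\item Compute the Cholesky factor $L_{11}$ of $A_{11}$.
\item Solve $L_{11}L_{21}^T=A_{12}$ by forward substitution.
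\item Solve $L_{11}L_{22}^T=I$ by forward substitution.
\end{enumerate}

\noindent{\bf Algorithm $W_2$}
\begin{enumerate}
\item Compute the Cholesky factor $L_{11}$ of $A_{11}$.
\item Solve $L_{11}L_{21}^T=A_{12}$ by forward substitution.
\item Form the product $L_{21}L_{21}^T$ and subtract it from $A_{22}$ to obtain $S$.
\item Compute $S=L_{22}L_{22}^T$ by the Reverse Cholesky algorithm, that is, by the Cholesky algorithm with the indices taken in reverse order.
\end{enumerate}

If $A$ is also symplectic, then $S=A_{11}^{-1}$, and in exact arithmetic the two algorithms return the same symplectic factor \cite{BSB,DJ}. We do not assume that $A$ is symplectic.

The main result of \cite{BRSS}, Theorem 3.8 there, is the stability of Algorithm $W_2$. Let $u$ be the unit roundoff and let $\gamma_m=mu/(1-mu)$ for $mu<1$. The theorem says that if the algorithm runs to completion with computed factor $\tilde L_2$, then $E=\tilde L_2\tilde L_2^T-A$ satisfies
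\[
|E|\le u|A|+\gamma_{n+1}|\tilde L_2||\tilde L_2^T|,
\]
and that $\normtwo{E}\le 4n\gamma_{n+2}\normtwo{A}$ when $4n\gamma_{n+2}<1$. The proof in \cite{BRSS} imports three error analyses, those of matrix multiplication, forward substitution and Cholesky factorization \cite{Higham}. It assembles their error matrices block by block, and then solves an inequality with $\normtwo{E}$ on both sides. Recent analyses of blocked LU and Cholesky factorizations \cite{CMS,BLAS,KDG} also start from separate bounds for the matrix operations.

We need none of these bounds. Every entry of $\tilde L_2=(l_{ij})$ comes from the same recurrence, and counting the roundings in it gives
\[
a_{ij}(1+\delta)=\sum_k l_{ik}l_{jk}(1+\theta_k),\qquad |\delta|\le u,\quad |\theta_k|\le\gamma_{n+1}.
\]
The componentwise bound is a rearrangement of this identity. Its trace bounds the size of $\tilde L_2$, and this gives the normwise bound.

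The devices in the proof are classical, and our contribution is to apply them once to the whole algorithm. We use Stewart's error counters (see \cite[Chapter 3]{Higham}). Dividing a computed sum by the rounding factors of its first term is the idea of \cite[Lemmas 8.2 and 8.4]{Higham}. Formula (\ref{backward}) below is a version of those lemmas, and we prove it in full. Bounding a computed Cholesky factor through the diagonal of $A$ is due to Demmel \cite{Demmel}; see \cite[Theorem 10.5]{Higham}. The renumbering in Section \ref{exact} is used for a perturbation result in \cite[Theorem 2.4]{BRSS}.

Section \ref{exact} contains what we need in exact arithmetic. Section \ref{rounding} proves the stability of Algorithm $W_2$ and then treats Algorithm $W_1$. Section \ref{example} shows that the constant $\gamma_{n+1}$ cannot be obtained from a general theorem on Cholesky factorization of order $2n$, and Section \ref{conclusions} concludes.

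Absolute values of matrices, and inequalities between matrices, are taken entry by entry. The spectral and Frobenius norms are $\normtwo{\cdot}$ and $\normF{\cdot}$, and $\kappa_2(G)=\normtwo{G}\normtwo{G^{-1}}$.

\section{Theoretical properties of the factorization}\label{exact}

We first write out Algorithm $W_2$ entry by entry. Renumber the rows and columns $n+1,\dots,2n$ of $A$ and $L$ in reverse order. This changes no arithmetic operation, and it preserves norms, traces and componentwise bounds. It makes $L=(l_{ij})$ lower triangular.

Fix $i\ge j$ and put $t_k=l_{ik}l_{jk}$. Let $h=0$ if $j\le n$, and $h=n$ if $j>n$. The algorithm finds $l_{ij}$ from
\begin{equation}\label{recurrence}
s=a_{ij}-\Bigl(\sum_{k\le h}t_k\Bigr),\qquad
r=s-\sum_{h<k<j}t_k,\qquad
l_{ij}=\begin{cases}r/l_{jj},& i>j,\\ \sqrt r,& i=j.\end{cases}
\end{equation}
For $j\le n$ we have $s=a_{ij}$, and these are steps 1 and 2. For $j>n$ the first formula is step 3 and the other two are step 4.

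This is all that we need for Algorithm $W_2$. The following lemma is used only for Algorithm $W_1$.

\begin{lemma}\label{gram}
Let $G,B,Y,Z\in\mathbb R^{n\times n}$, with $G$ symmetric positive definite, and suppose that
\begin{equation}\label{residuals}
\normtwo{BB^T-G}\le\epsilon\normtwo{G},\qquad
\normtwo{BZ-Y}\le\epsilon\normtwo{G}^{1/2}\normtwo{Z}.
\end{equation}
If $\eta=\epsilon\kappa_2(G)<1/3$, then
\[
\normtwo{Z^TZ-Y^TG^{-1}Y}\le\frac{3\eta}{1-3\eta}\,\normtwo{Y^TG^{-1}Y}.
\]
\end{lemma}

\begin{proof}
Put $M=G^{-1/2}B$ and $V=G^{-1/2}Y$, so that $V^TV=Y^TG^{-1}Y$. By (\ref{residuals}), $\normtwo{MM^T-I}\le\eta$ and $\normtwo{MZ-V}\le\eta\normtwo{Z}$. The singular values of $M$ are therefore within $1-\sqrt{1-\eta}$ of $1$, and every unit vector $x$ satisfies
\[
\bigl|\normtwo{Zx}-\normtwo{Vx}\bigr|\le\mu\normtwo{Z},\qquad \mu=1-\sqrt{1-\eta}+\eta\le 2\eta<1.
\]
Hence $\normtwo{Z}\le\normtwo{V}/(1-\mu)$ and
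\[
|x^T(Z^TZ-V^TV)x|\le\mu\normtwo{Z}\,(\normtwo{Z}+\normtwo{V})\le\bigl((1-\mu)^{-2}-1\bigr)\normtwo{V}^2.
\]
Finally, $(1-\mu)^2=(\sqrt{1-\eta}-\eta)^2\ge 1-3\eta$.
\end{proof}

\section{Rounding error analysis}\label{rounding}

We work in the standard model, without underflow or overflow. Each operation $+,-,\times,/,\sqrt{\ }$ returns its exact result multiplied by a factor $1+\delta$ with $|\delta|\le u$. Sums may be evaluated in any order, except that the sum in parentheses in (\ref{recurrence}) is formed before it is subtracted. This is what step 3 prescribes, and it is the implementation analyzed in \cite{BRSS}. Subtractions are counted as additions.

The symbol $\cnt{m}$ stands for a product of at most $m$ factors $(1+\delta)^{\pm1}$, possibly a different product at each occurrence. Every factor lies between $1-u$ and $(1-u)^{-1}$, and $(1-u)^m\ge 1-mu$. Thus, for $mu<1$,
\begin{equation}\label{counter}
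(1+\gamma_m)^{-1}\le\cnt{m}\le 1+\gamma_m,\qquad\text{and so}\qquad|\cnt{m}-1|\le\gamma_m.
\end{equation}

\begin{theorem}\label{main}
Let $A\in\mathbb R^{2n\times 2n}$ be symmetric positive definite and let $(n+1)u<1$. Suppose that Algorithm $W_2$ runs to completion in the above model and returns $\tilde L_2$. Then $E=\tilde L_2\tilde L_2^T-A$ satisfies
\begin{equation}\label{componentwise}
|E|\le u|A|+\gamma_{n+1}|\tilde L_2||\tilde L_2^T|.
\end{equation}
If $2(n+2)u\le1$, that is, if $\gamma_{n+2}\le1$, then also
\begin{equation}\label{normwise}
\normtwo{E}\le\gamma_{n+2}(1+\gamma_{n+2})\tr A\le 4n\gamma_{n+2}\normtwo{A}.
\end{equation}
\end{theorem}

\begin{proof}
Use the numbering of Section \ref{exact}. By symmetry it is enough to consider $i\ge j$. Let $s$, $r$ and $l_{ij}$ now denote the computed values in (\ref{recurrence}), and let $t_k=l_{ik}l_{jk}$ be the exact products of computed entries. We express $s$ in two ways.

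In the first formula of (\ref{recurrence}), $a_{ij}$ is rounded at most once, and each $t_k$ undergoes one multiplication and at most $n$ additions. Therefore
\begin{equation}\label{forward}
s=a_{ij}(1+\delta)-\sum_{k\le h}t_k\cnt{n+1},\qquad|\delta|\le u.
\end{equation}
The third formula gives $r=t_j\cnt{2}$ in both cases, so the second reads
\[
t_j\cnt{2}=s\rho-\sum_{h<k<j}t_k\cnt{1}\rho_k.
\]
Here $\rho$ and $\rho_k$ are the products of the rounding factors of the additions through which $s$ and $t_k$ pass. This formula has at most $n-1$ additions in all. The factor of each one occurs in $1/\rho$ and in $\rho_k/\rho$ with exponent $0$ or $\pm1$, so these quotients have the form $\cnt{n-1}$. Dividing by $\rho$, we obtain
\begin{equation}\label{backward}
s=\sum_{h<k\le j}t_k\cnt{n+1}.
\end{equation}
Equating (\ref{forward}) and (\ref{backward}) gives
\begin{equation}\label{identity}
a_{ij}(1+\delta)=\sum_{k\le j}l_{ik}l_{jk}\cnt{n+1}.
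\end{equation}
Since $e_{ij}=\sum_{k\le j}l_{ik}l_{jk}-a_{ij}$, this and (\ref{counter}) prove (\ref{componentwise}).

Dividing (\ref{identity}) by $1+\delta$ gives $a_{ij}=\sum_k l_{ik}l_{jk}\cnt{n+2}$. Hence $|E|\le\gamma_{n+2}|\tilde L_2||\tilde L_2^T|$, and summing over $i=j$ gives $\normF{\tilde L_2}^2\le(1+\gamma_{n+2})\tr A$. Therefore
\[
\normtwo{E}\le\normF{E}\le\gamma_{n+2}\normF{\tilde L_2}^2\le\gamma_{n+2}(1+\gamma_{n+2})\tr A.
\]
As $\gamma_{n+2}\le 1$ and $\tr A\le 2n\normtwo{A}$, this proves (\ref{normwise}).
\end{proof}

\begin{remark}
The hypothesis $4n\gamma_{n+2}<1$ of \cite[Theorem 3.8]{BRSS} implies $\gamma_{n+2}\le 1$, so Theorem \ref{main} contains that theorem. To first order in $u$, the trace bound in (\ref{normwise}) is at most half of the bound given there.
\end{remark}

We turn to Algorithm $W_1$. Its steps 2 and 3 are the same computation with different right-hand sides, so Lemma \ref{gram} covers both. The lemma replaces the separate estimates for the inverse and for the Schur complement in \cite[Lemmas 2.6, 2.7, 3.9 and 3.10]{BRSS}.

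\begin{theorem}\label{W1}
Let $A\in\mathbb R^{2n\times 2n}$ be symmetric positive definite and let $(n+1)u<1$. Put $\epsilon=n\gamma_{n+1}(1+\gamma_{n+1})$ and assume that $\eta=\epsilon\kappa_2(A_{11})<1/3$. If Algorithm $W_1$ runs to completion in the above model and returns $\tilde L_1$, then
\begin{equation}\label{boundW1}
\normtwo{A-\tilde L_1\tilde L_1^T}\le\normtwo{A_{11}^{-1}-S}
+\frac{2\epsilon\normtwo{A}+3\eta\,(\normtwo{A}+\normtwo{A_{11}^{-1}})}{1-3\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Denote the computed blocks by $B=\tilde L_{11}$, $\tilde L_{21}$ and $\tilde L_{22}$. Let $(Y,Z)$ be either $(A_{12},\tilde L_{21}^T)$ or $(I,\tilde L_{22}^T)$. The derivation of (\ref{backward}) with $h=0$ does not depend on the value of $s$, so it applies to all three steps. It gives $\normF{B}^2\le(1+\gamma_{n+1})\tr A_{11}$ and
\[
|BB^T-A_{11}|\le\gamma_{n+1}|B||B^T|,\qquad|BZ-Y|\le\gamma_{n+1}|B||Z|.
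\]
Take Frobenius norms, and use $\tr A_{11}\le n\normtwo{A_{11}}$ and $\normF{Z}\le\sqrt n\normtwo{Z}$. This yields (\ref{residuals}) with $G=A_{11}$, for both choices of $(Y,Z)$.

Let $E=\tilde L_1\tilde L_1^T-A$ and $T=A_{12}^TA_{11}^{-1}A_{12}$. The matrices $T$ and $S$ are positive semidefinite with sum $A_{22}$, so $\normtwo{T}\le\normtwo{A}$. The trailing block of $E$ is
\[
E_{22}=(A_{11}^{-1}-S)+(\tilde L_{21}\tilde L_{21}^T-T)+(\tilde L_{22}\tilde L_{22}^T-A_{11}^{-1}).
\]
Lemma \ref{gram}, applied to the last two terms, gives
\[
\normtwo{E_{22}}\le\normtwo{A_{11}^{-1}-S}+\frac{3\eta}{1-3\eta}\,(\normtwo{A}+\normtwo{A_{11}^{-1}}).
\]
It also gives $\normtwo{\tilde L_{21}}^2\le\normtwo{A}/(1-3\eta)$. By (\ref{residuals}), each of $\normtwo{E_{11}}$ and $\normtwo{E_{12}}$ is then at most $\epsilon\normtwo{A}/(1-3\eta)$. Now (\ref{boundW1}) follows from $\normtwo{E}\le\normtwo{E_{11}}+\normtwo{E_{12}}+\normtwo{E_{22}}$.
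\end{proof}

\begin{remark}
Fix $A$ and let $u\to0$. Then eventually $\eta<1/3$, and the right-hand side of (\ref{boundW1}) equals
\[
\normtwo{A_{11}^{-1}-S}+2n\gamma_{n+1}\normtwo{A}
+3n\gamma_{n+1}\kappa_2(A_{11})(\normtwo{A}+\normtwo{A_{11}^{-1}})+{\cal O}(u^2).
\]
This is the bound on the factorization error in \cite[Theorem 3.12]{BRSS}.
\end{remark}

\section{A numerical example}\label{example}

By (\ref{recurrence}), Algorithm $W_2$ is a Cholesky factorization of order $2n$ with a particular order of summation. One could therefore quote the general bound \cite[Theorem 10.3]{Higham}, which gives $|E|\le\gamma_{2n+1}|\tilde L_2||\tilde L_2^T|$. Blocking is known to reduce such constants \cite{BG,CMS}. The next example, worked by hand, shows that (\ref{componentwise}) does depend on the order of summation.

\begin{example}
Use IEEE single precision with rounding to nearest and ties to even, so that $u=2^{-24}$. Let $n=4$ and, in the numbering of Section \ref{exact}, let
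\[
A=\begin{pmatrix}I_7&v\\v^T&1+4u\end{pmatrix},\qquad v=2^{-12}(1,\dots,1)^T.
\]
This matrix is positive definite, because $1+4u-v^Tv=1-3u>0$. All entries of the factor except $l_{88}$ are computed exactly, and for $i=j=8$ we have $t_1=\dots=t_7=u$.

Suppose first that the $t_k$ are subtracted from $a_{88}$ one at a time. Each difference $1+3u$ is rounded back to $1+4u$. Hence $l_{88}=1+2u$ and $e_{88}=7u+4u^2$. The corresponding entry on the right of (\ref{componentwise}) is
\[
u(1+4u)+\gamma_5(1+11u+4u^2)<6.01u,
\]
so this form of the Cholesky algorithm violates (\ref{componentwise}). Algorithm $W_2$ instead computes $s=1$, $r=1-3u$ and $l_{88}=1-2u$, which gives $e_{88}=-u+4u^2$.
\end{example}

\section{Conclusions}\label{conclusions}

In the standard model, the backward stability of a completed run of Algorithm $W_2$ comes from writing one intermediate number in two ways, each with at most $n+1$ roundings per term. This gives both bounds of \cite[Theorem 3.8]{BRSS}, the normwise one under the weaker condition $2(n+2)u\le1$. The same count and Lemma \ref{gram} give an explicit bound for Algorithm $W_1$ when $3n\gamma_{n+1}(1+\gamma_{n+1})\kappa_2(A_{11})<1$.

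\end{document}
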